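# The Optimal Rate of Derivative-Free Methods for Gaussian Signal Reconstruction Problems and Critical Slowing Down

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free methods for nonlinear equations are routinely compared on ℓ₁-regularized signal reconstruction with a Gaussian matrix and Gaussian noise. This paper determines the best linear rate possible on that problem. Suppose that there are $n$ unknowns and $k\le n$ measurements, that the data are polynomially scaled, and that the minimizer has $j$ nonzero entries. When $j$ is of order $n$ and $k-j\gg\sqrt n$, no adaptive randomized method using $o(n)$ evaluations has an asymptotically better error factor per evaluation than $\sqrt{j/k}$, apart from a polynomial prefactor. Conjugate gradients attain this rate once the signs of the minimizer are known. In the standard proportional regime, a low-storage algorithm attains it without that knowledge. For $\pm1$ signals in the critical window of the Donoho–Tanner transition, with fixed noise level and a penalty of order $\sqrt n$, the optimal cost per digit at high accuracy diverges. It is of order $n^{1/4}$ or $\sqrt{n/\ln n}$, according to the sign of an asymptotically Gaussian variable.

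**Keywords:** derivative-free method; signal reconstruction problems; evaluation complexity; conjugate gradient method; phase transition

**MSC:** 65K05; 90C60; 60B20

## 1. Introduction

Let $V\in\mathbb R^{k\times n}$ and $w\in\mathbb R^k$ have independent standard normal entries. A fixed signal $x^0$ is observed through $y=Vx^0+\sigma w$ and is reconstructed as the minimizer $\hat x$ of
$$f(x)=\tfrac12\|y-Vx\|^2+\omega\|x\|_1. \tag{1}$$
By the splitting of Figueiredo et al. [2] and the reformulation of Xiao et al. [3], this amounts to solving
$$F(z)=\min\{z,Dz+c\}=0,\qquad D=\begin{pmatrix}V^TV&-V^TV\\-V^TV&V^TV\end{pmatrix},\quad c=\omega\mathbf 1+\begin{pmatrix}-V^Ty\\V^Ty\end{pmatrix}. \tag{2}$$

Equation (2) is a standard test for derivative-free projection methods [1,4]. Yusuf, Manjak and Aphane [1] proposed a three-term conjugate descent (TTCD) method and found it faster on (2) than three competitors. Such comparisons leave open how fast any method can be on these instances.

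The experiment in [1] raises a second question. It takes $n=2^{11}$, $k=2^9$ and, as we read it, $2^7$ nonzero entries. The recovery threshold for these sizes [5,6] is about $488.6$ measurements, and its Gaussian transition window [7] has standard deviation about $19.2$. The experiment therefore lies inside the critical window, and one may ask what this costs a solver.

Earlier results answer neither question. Tao et al. [8] gave local rates for particular methods, and the lower bounds of Nemirovsky and Yudin [9] concern worst-case instances. Deift and Trogdon [10] computed the rate of conjugate gradients on Wishart systems. Pedregosa and Scieur [11] found average-case optimal methods for quadratics within a polynomial class. Celentano et al. [12] bounded the estimation error of coordinatewise iterations after a fixed number of steps. Lower bounds against arbitrary adaptive methods were proved by Simchowitz et al. [13] for eigenvectors, and by Braverman et al. [14] and Dereziński et al. [15] for linear systems. These use specially chosen hard distributions and do not treat (1).

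This paper answers both questions at high accuracy. Let $j$ be the number of nonzero entries of $\hat x$.

- Theorem 1 gives a lower bound for every method, for arbitrary signals and polynomially scaled data.
- Theorem 3 concerns the standard proportional regime. For $\ln^5n\ll\ln(1/\varepsilon)\ll n$, the optimal number of evaluations for accuracy $\varepsilon$ is $(2+o_P(1))\ln(1/\varepsilon)/\ln(k/j)$.
- Theorem 4 concerns $\pm1$ signals in the critical window, with $\sigma$ fixed and $\omega$ proportional to $\sqrt n$. It gives the limit law of the optimal cost per digit. In particular, accuracy $n^{-24}$ costs every method at least order $n^{1/4}\ln n$ evaluations.

The main new tool is Lemma 3, in which a determinant identity limits the total progress of any sequence of queries. Its elimination steps follow Gaussian bidiagonalization [16] and the conditioning argument of [14]. Lemma 1 is a Kac–Rice type formula, in the spirit of [17,18].

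Section 2 describes the methods considered and the algorithm. Section 3 proves the lower and upper bounds, Section 4 treats the critical window, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\varphi$ is the standard normal density in any dimension, and $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. The letter $C$ denotes constants independent of $n$, and $n$ is large.

## 2. Algorithm and Its Derivation

An *evaluation* consists of one product with $V$ and one product with $V^T$, at arbitrary adaptively chosen vectors. A *method* receives $y$ and may also know $x^0$, $\sigma$ and $\omega$. It may use randomness and unlimited exact computation, and it produces a point $x_T$ after $T$ evaluations. We write $N(\varepsilon)$ for the first $T$ with $\|x_T-\hat x\|\le\varepsilon$.

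One evaluation yields $F(z)$. The definition therefore covers TTCD and all other derivative-free methods for (2), as well as thresholding and message passing iterations. Monotonicity of $F$ is never used.

Almost surely $\hat x$ is unique and the columns indexed by its support $A$ are independent [19]. Put
$$j=|A|,\quad \Delta=k-j,\quad r=y-V\hat x,\quad \rho=\|r\|,\quad h=V^Tr/\rho,$$
$$u=\hat x-x^0,\qquad a^2=\sigma^2+\|u\|^2 .$$
The optimality conditions are
$$V_A^Tr=\omega\operatorname{sgn}\hat x_A,\qquad \|V^Tr\|_\infty\le\omega. \tag{3}$$
Once the signs are known, the first condition is a linear system for $\hat x_A$. This suggests shrinkage followed by subspace minimization, as in Wen et al. [20].

**Algorithm 1.**

**Input.** An integer $N_0$. Set $S=\lceil\ln^2n\rceil$ and $x=0$.

**Step 1.** Repeat $S$ times: replace $x$ by the result of $N_0$ steps of FISTA [21] started at $x$, with step length $1/(9n)$.

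**Step 2.** Set $\bar A=\{i:|x_i|>2^{-S/2}\}$.

**Step 3.** Apply conjugate gradients, started at zero, to $V_{\bar A}^TV_{\bar A}v=V_{\bar A}^Ty-\omega\operatorname{sgn}x_{\bar A}$. Extend the iterates by zero.

**Remark 1.** Algorithm 1 stores a bounded number of vectors and uses one evaluation per inner step. It can be run from values of $F$ alone, because $D\mathbf 1=0$ gives $F(z+M\mathbf 1)=Dz+c$ for large $M$.

## 3. Theoretical Results

The results use the following conditions.

**Condition 1.** We have $k\le n$, $\|x^0\|_\infty\le1$ and $n^{-c_0}\le\sigma,\omega\le n^{c_0}$ for a fixed $c_0\ge1$.

**Condition 2.** Condition 1 holds, $\sigma>0$ is fixed, and $\omega=\ell\sqrt n$ for a fixed $\ell>0$. We then take $c_0=1$.

**Remark 2.** We use three known facts about an $m\times p$ standard Gaussian matrix $G$.

1. If $m\ge p$, its singular values lie within $\sqrt p+\beta$ of $\sqrt m$ with probability at least $1-2e^{-\beta^2/2}$ [22]. In particular, $\|V\|\le3\sqrt n$ except with exponentially small probability.
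2. If $m\ge p$, then $\mathbb P(\sigma_{\min}(G)\le x)\le3x\sqrt p$ [23].
3. Let $\mathcal S$ be a closed set of unit vectors and $g$ a standard normal vector. With probability at least $1-e^{-\beta^2/2}$, Gordon's inequality [24] gives
$$\min_{v\in\mathcal S}\|Gv\|\ge\sqrt{m-1}-\mathbb E\max_{v\in\mathcal S}g^Tv-\beta .$$

The set $A$ depends on $V$, so we first describe $V$ given the solution. Let $e=r/\rho$, and let the columns of $U=U(r)$ be an orthonormal basis of $e^\perp$. Write
$$V=eh^T+UW,\qquad \Sigma=I-uu^T/a^2 .$$
Let $\mathbb P_0$ be the law under which the $k-1$ rows of $W$ are independent $N(0,\Sigma)$ vectors.

**Lemma 1.** *Fix $A$ with $1\le j\le k$ and the signs on $A$. On the region given by these signs and (3), the variables $(\hat x_A,r,h_{A^c},W)$ have law*
$$\rho^{-j}(2\pi a^2)^{-(k-1)/2}\varphi(h)\,\varphi_\sigma(\rho+h^Tu)\det(V_A^TV_A)\;d\hat x_A\,dr\,dh_{A^c}\,\mathbb P_0(dW). \tag{4}$$
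*Moreover, the following hold.*

*i. Given $(\hat x,r,h)$, the density of $W$ with respect to $\mathbb P_0$ has $L^2$ norm at most $2k$.*

*ii. Let $4\le j\le k-2$. Choose, as a function of $\hat x$, a matrix $Q$ with $j-3$ orthonormal columns that are supported on $A$ and orthogonal to $\hat x$, $x^0$ and $\operatorname{sgn}\hat x$. Put $G=WQ$ and $V'=V(I-QQ^T)$, so that*
$$V=V'+UGQ^T. \tag{5}$$
*Given $(\hat x,r,h,V')$, the density of $G$ with respect to the standard Gaussian law has $L^2$ norm at most $k^4$. Under the same conditioning, $G^TG$ is distributed as the Gram matrix of a $(k+1)\times(j-3)$ standard Gaussian matrix.*

**Proof.** For fixed $V$, parametrize $y=V_A\hat x_A+r$, with $r$ in the affine space $V_A^Tr=\omega\operatorname{sgn}\hat x_A$. The Jacobian is $\det(V_A^TV_A)^{1/2}$.

The map $(V,r)\mapsto V_A^Tr$ has normal Jacobian $\det(V_A^TV_A)^{1/2}$ in $r$ and $\rho^j$ in $V$. By the coarea formula, exchanging the integrations over $V$ and $r$ on its level set contributes the further factor $\rho^{-j}\det(V_A^TV_A)^{1/2}$. For fixed $r$, the free orthonormal coordinates of $V$ are $h_{A^c}$ and $W$.

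The noise $y-Vx^0=r+Vu$ has components $\rho+h^Tu$ and $Wu$. For each row $v$ of $W$, the product $\varphi(v)\varphi_\sigma(v^Tu)$ is $(2\pi a^2)^{-1/2}$ times the $N(0,\Sigma)$ density. This proves (4).

i. Let $\Sigma_A$ be the principal submatrix on $A$. Multiply $V_A$ by $\Sigma_A^{-1/2}$ on the right and rotate $\Sigma_A^{-1/2}h_A$ onto a coordinate axis. Gram–Schmidt orthogonalization then gives, under $\mathbb P_0$,
$$\det(V_A^TV_A)\overset{d}{=}\det\Sigma_A\cdot\big(h_A^T\Sigma_A^{-1}h_A+\chi^2_{k-j}\big)\prod_{l=k-j+1}^{k-1}\chi^2_l \tag{6}$$
with independent factors. The second moment of (6) is at most $3\prod_l(l+2)/l\le3k^2$ times its squared mean.

ii. Since $Q^Th=0$, we have (5). Since $Q^Tu=0$, the matrix $G$ is standard Gaussian and independent of $V'$ under $\mathbb P_0$.

Complete $Q$ to an orthonormal basis of $\mathbb R^A$, and let $B$ consist of the images under $V$ of the three added vectors. Let $K=\ker G^T$, and let $\Pi$ project onto $\operatorname{span}(e)\oplus UK$. Then
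$$\det(V_A^TV_A)=\det(G^TG)\det(B^T\Pi B).$$
Under $\mathbb P_0$, the subspace $K$ is uniform, has dimension $k-j+2$, and is independent of $G^TG$. Weighting a Wishart law by the determinant adds two degrees of freedom, which proves the last assertion.

In the basis $(e,U)$, the nonprincipal minors of $\Pi$ have mean zero, by sign changes of coordinates. Its principal minors of order three have mean $\binom{\dim K}{i}/\binom{k-1}{i}\ge k^{-3}$, with $i=2$ or $3$. The Cauchy–Binet formula gives $\mathbb E_0[\det(B^T\Pi B)\mid B]\ge k^{-3}\det(B^TB)$, while $\det(B^T\Pi B)\le\det(B^TB)$ always. The density of $G$ is therefore at most $k^3\det(G^TG)/\mathbb E_0\det(G^TG)$. The moment computation in part i bounds its $L^2$ norm by $k^4$. □

Let $V_i$ be the $i$th column of $V$. Let $r^i(y)$ be the optimal residual of (1) with this column deleted, and put $\tau_i(y)=V_i^Tr^i(y)$.

**Lemma 2.** *If $|\tau_i|\le\omega$, then $\hat x_i=0$ and $r=r^i$. Otherwise $\hat x_i$ has the sign of $\tau_i$, and $|\hat x_i|\ge(|\tau_i|-\omega)/\|V_i\|^2$. The map $\tau_i$ is $\|V_i\|$-Lipschitz in $y$. Under Condition 1, for all $\lambda,\rho_0>0$,*
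$$\mathbb P\big(\big||\tau_i|-\omega\big|\le\lambda,\ \|r^i\|\ge\rho_0\big)\le2\lambda\sqrt{1+\sigma^{-2}}/\rho_0 . \tag{7}$$
*Furthermore, with probability $1-O(1/n)$,*
$$\min_i\big||\tau_i|-\omega\big|>n^{-2c_0-3}. \tag{8}$$

**Proof.** By duality, $r^i(y)$ is the projection of $y$ onto $\{q:|V_l^Tq|\le\omega\text{ for }l\ne i\}$, so it is $1$-Lipschitz. Minimizing (1) over the other coordinates leaves $\omega|x_i|$ plus a convex function with derivative $-\tau_i(y-V_ix_i)$. This gives the deterministic assertions.

Given $y$ and the other columns, $V_i$ is Gaussian with covariance $\sigma^2(\sigma^2+(x_i^0)^2)^{-1}I$. Hence $\tau_i$ is conditionally Gaussian with variance at least $\|r^i\|^2/(1+\sigma^{-2})$, and (7) follows. If $\|V\|\le3\sqrt n$ and $|\tau_i|\ge\omega/2$, then $\|r^i\|\ge\omega/(6\sqrt n)$. A union bound in (7) proves (8). □

The next lemma shows that no adaptive strategy approaches the left kernel of a Gaussian matrix quickly.

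**Lemma 3.** *Let $G$ be an $m\times p$ standard Gaussian matrix with $m\ge p+2$, and let $K=\ker G^T$. Suppose that a procedure makes at most $T$ products with $G$ and at most $T$ with $G^T$, adaptively and in any order, where $2T+2\le p$. Let $M\ge1$. With probability at least $1-2/M$, every vector $q$ that it multiplies by $G^T$ satisfies*
$$\operatorname{dist}(q,K)^2\ge\frac{\|q\|^2}{M^2m^2}\left(\frac{p-2T-1}{m-2T-1}\right)^{T}. \tag{9}$$

**Proof.** We may assume that there are exactly $T$ products of each kind. We maintain orthogonal decompositions $\mathbb R^m=\mathcal U\oplus\mathcal C\oplus\mathcal R$ and $\mathbb R^p=\mathcal V\oplus\mathcal W$ with three properties:

- $G$ has been revealed on $\mathcal V$, and $G^T$ on $\mathcal U\oplus\mathcal C$.
- $G^T\mathcal U\subseteq\mathcal V$ and $\mathcal C\subseteq\operatorname{range}G$.
- After $i$ products, the block $G_i:\mathcal W\to\mathcal R$ is, given everything revealed, a standard Gaussian matrix of size $(m-i)\times(p-i)$.

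Initially $\mathcal R=\mathbb R^m$ and $\mathcal W=\mathbb R^p$. Only the component of a query in $\mathcal W$ or $\mathcal R$ requires new information. If that component vanishes, we use an arbitrary direction in its place. Write $d_i=\det(G_i^TG_i)$ and $K_i=\ker G_i^T$.

*A product with $G$.* Let $v\in\mathcal W$ be the new unit direction. Reveal $b=G_iv$ and then also $G_i^Tb$. Move $v$ into $\mathcal V$ and $b$ into $\mathcal C$. Since $Gv\perp\mathcal U$, we have $Gv-b\in\mathcal C$, and so $b\in\operatorname{range}G$. Together with Gaussian rotation invariance, this preserves the three properties. In adapted bases,
$$G_i=\begin{pmatrix}\sqrt{\pi_i}&*\\0&G_{i+1}\end{pmatrix},\qquad \pi_i=\|b\|^2\sim\chi^2_{m-i}\ \text{ given the past}.$$
Thus $K_{i+1}=K_i$ and $d_i=\pi_id_{i+1}$. Put $\vartheta_i=1$.

*A product with $G^T$.* Let $q'\in\mathcal R$ be the new unit direction. Reveal $v=G_i^Tq'$ and then also $G_iv$. Move $q'$ into $\mathcal U$ and $v$ into $\mathcal V$. The three properties persist, and
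$$G_i=\begin{pmatrix}\sqrt{\pi_i}&0\\b&G_{i+1}\end{pmatrix},\qquad \pi_i=\|v\|^2\sim\chi^2_{p-i}\ \text{ given the past}.$$
Let $b'$ be the projection of the column $b$ onto $K_{i+1}$. The range of $G_i$ is the orthogonal sum of the range of $G_{i+1}$ and the line through $\sqrt{\pi_i}\,q'+b'$. Hence $d_i=(\pi_i+\|b'\|^2)d_{i+1}$ and
$$\vartheta_i:=\operatorname{dist}(q',K_i)^2=\frac{\pi_i}{\pi_i+\|b'\|^2}.$$
Removing the $q'$ component maps $K_i$ into $K_{i+1}$ and multiplies squared norms by at least $\vartheta_i$.

In both cases $\vartheta_i=\pi_id_{i+1}/d_i$. The product therefore telescopes, whatever the queries are:
$$\Theta:=\prod_{i<2T}\vartheta_i=\frac{d_{2T}}{d_0}\prod_{i<2T}\pi_i. \tag{10}$$
At the end, every unit vector of $K$ has a component in $\mathcal R$ of squared norm at least $\Theta$. Every queried $q$ is orthogonal to $\mathcal R$. Consequently $\operatorname{dist}(q,K)^2\ge\Theta\|q\|^2$.

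Let $n_i$ be the number of degrees of freedom of $\pi_i$ for $i<2T$, and put $n_i=m-i$ for $2T\le i<p$. Given the past, $d_{2T}$ is a product of independent chi-square variables with these last degrees of freedom. All $n_i$ are at least $3$, and $\mathbb E[1/\chi_l^2]=1/(l-2)$. Successive conditioning gives
$$\mathbb E\,\frac{\prod_{i<p}(n_i-2)}{d_{2T}\prod_{i<2T}\pi_i}=1,\qquad \mathbb E\,d_0=\prod_{i<p}(m-i).$$
By (10) and two applications of Markov's inequality, with probability at least $1-2/M$,
$$\Theta\ge M^{-2}\prod_{i<p}\frac{m-i-2}{m-i}\ \prod_{i:\ \text{product with }G^T}\frac{p-i-2}{m-i-2}.$$
The first product telescopes to at least $m^{-2}$. The second has $T$ factors, each with $i\le2T-1$. This proves (9). □

**Theorem 1.** *Assume Condition 1 and consider any method, even one that is told $\operatorname{sgn}\hat x$. With probability $1-O(1/n)$, uniformly over methods, every $T\ge0$ with $2T+7\le j\le k-2$ satisfies*
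$$\|x_T-\hat x\|\ge n^{-2c_0-21}\left(\frac{j-2T-6}{k-2T-4}\right)^{T/2}. \tag{11}$$

**Proof.** We give the method the exact solution of a nearby problem and show that the remaining correction is hard to compute.

Put $\eta=n^{-2c_0-5}$ and split the noise as $y=\tilde y+\eta w'$. Here $\tilde y$ has noise variance $\sigma^2-\eta^2$, and $w'$ is standard normal and independent of $(V,\tilde y)$. Let $\tilde x,\tilde r,\tilde h$ belong to the problem with data $\tilde y$. In this proof, $A,j,U,Q,G,V'$ also refer to that problem.

The proof of (8) applies to $\tilde y$, whose noise level is at least $\sigma/2$. Also, $|\tau_i(y)-\tau_i(\tilde y)|\le6n\eta$ whenever $\|V\|\le3\sqrt n$ and $\|w'\|\le2\sqrt n$. By Lemma 2, $\hat x$ and $\tilde x$ have the same support and signs with probability $1-O(1/n)$.

On this event, (3) shows that $r-\tilde r$ is the projection of $\eta w'$ onto $\ker V_A^T$. Since $VQ=UG$ and $U^T\tilde r=0$,
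$$\bar q:=U^Tr=U^T(r-\tilde r)\in K=\ker G^T .$$
For $j\le k-2$, the space $\ker V_A^T\cap\tilde r^\perp$ contains a unit vector $v$ determined by $(V,\tilde y)$. Hence $\|\bar q\|\ge\eta|v^Tw'|\ge\eta/n$, except with probability $O(1/n)$.

Now condition on $(\tilde x,\tilde r,\tilde h,V',w')$ and on the random choices of the method. This fixes $y=V'\tilde x+\tilde r+\eta w'$. Run the method with the advice $\operatorname{sgn}\tilde x$. On the event above, this is its actual run. By (5), each evaluation needs one product with $G$ and one with $G^T$. With one more product of each kind, we form
$$q=U^T(y-Vx_T)$$
and multiply it by $G^T$.

Apply Lemma 3 with $m=k-1$, $p=j-3$, $M=n^{12}$ and $T+1$ in place of $T$. By Lemma 1(ii) and the Cauchy–Schwarz inequality, its conclusion fails with conditional probability at most $k^4\sqrt{2/M}\le\sqrt2\,n^{-2}$. We may therefore assume, for all admissible $T$, that
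$$\operatorname{dist}(q,K)\ge\|q\|\,n^{-27/2}\left(\frac{j-2T-6}{k-2T-4}\right)^{T/2}.$$

Finally, $\operatorname{dist}(q,K)\le\|q-\bar q\|\le3\sqrt n\,\|x_T-\hat x\|$. If $\|q\|\ge\eta/(2n)$, these two bounds give (11). Otherwise $\|q-\bar q\|\ge\eta/(2n)$, which also gives (11). □

**Theorem 2.**

*i. Assume Condition 1 and let $\beta>0$. The following holds with probability at least $1-2e^{-\beta^2/2}-O(1/n)$. If $4\le j\le k-2$ and $\varrho:=(\sqrt j+\beta)/\sqrt k<1$, then Step 3, run with the true support and signs, has error at most $n^C\varrho^T$ after $T$ evaluations, for all $T$.*

*ii. Assume Condition 2 and fix $\kappa>0$. With probability $1-o(1)$, Steps 1 and 2 return the true support and signs whenever*
$$\kappa n\le j\le k-\sqrt n\ln n\quad\text{and}\quad N_0\ge\frac n\Delta\sqrt{a(a+\|\hat x\|)}\,\ln^2n. \tag{12}$$

**Proof.** i. Let $H=V_A^TV_A$. The inequality $f(\hat x)\le f(x^0)$ shows that $\|\hat x\|$ and $a/\sigma$ are at most $n^C$ when $\|w\|\le2\sqrt n$. Since $\Sigma\succeq(\sigma/a)^2I$, Remark 2 and Lemma 1(i) give $n^{-C}I\preceq H\preceq9nI$ with probability $1-O(1/n)$.

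Put $s_\pm=\sqrt{k+1}\pm(\sqrt j+\beta)$. By Lemma 1(ii), Remark 2 and Cauchy interlacing, at most six eigenvalues of $H$ lie outside $[s_-^2,s_+^2]$, except with probability $2e^{-\beta^2/2}$.

Take the Chebyshev polynomial of degree $T-6$ for this interval, normalized to equal $1$ at zero. Multiply it by $1-\lambda/\lambda_i$ for each exceptional eigenvalue $\lambda_i$. Since $(s_+-s_-)/(s_++s_-)\le\varrho$, the result has modulus at most $n^C\varrho^{T-6}$ on the spectrum. The minimizing property of conjugate gradients proves the claim. Bounded shifts of $T$ are absorbed in $n^C$, because $\varrho\ge n^{-1/2}$.

ii. Put $\Gamma=\Delta/\sqrt n\ge\ln n$. By (3), $\rho\ge\omega\sqrt j/\|V\|\ge\rho_0:=\omega\sqrt\kappa/3$. For each power of two $\Delta_0\le n$, apply (7) with $\lambda=\Delta_0/(\sqrt n\ln^2n)$. By Markov's inequality, the event in (7) occurs for more than $\Delta_0/2$ indices with probability $O(\ln^{-2}n)$. Take a union bound over $\Delta_0$ and choose $\Delta_0\in(\Delta/2,\Delta]$. With probability $1-o(1)$, the set
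$$\mathcal I=\{i\notin A:\ \omega-|V_i^Tr|>\Gamma/(2\ln^2n)\}$$
then satisfies $|\mathcal I^c|\le k-\Delta/2$. This set is determined by $(\hat x,r,h)$. By (3),
$$f(\hat x+d)-f(\hat x)\ge\tfrac12\|Wd\|^2+\frac{\Gamma}{2\ln^2n}\|d_{\mathcal I}\|_1. \tag{13}$$

Let $\mathcal S$ consist of the unit vectors $\Sigma^{1/2}d$ with $\|d_{\mathcal I}\|_1\le\Gamma/\ln n$. Split a standard normal vector $g$ along the subspace $\Sigma^{1/2}\mathbb R^{\mathcal I^c}$ and its orthogonal complement. This gives
$$\mathbb E\max_{v\in\mathcal S}g^Tv\le\sqrt{k-\Delta/2}+\frac{\Gamma}{\ln n}\sqrt{2\ln2n}.$$
Also $\sqrt{k-2}-\sqrt{k-\Delta/2}\ge\Gamma/5$. Use Gordon's inequality under $\mathbb P_0$ with $\beta=\Gamma/20$, and then Lemma 1(i). With probability $1-o(1)$, every $d$ satisfies
$$\|Wd\|\ge\frac\Gamma{10}\|\Sigma^{1/2}d\|\quad\text{or}\quad\|d_{\mathcal I}\|_1\ge\frac{\Gamma}{\ln n}\|\Sigma^{1/2}d\|.$$
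Since $\|\Sigma^{1/2}d\|\ge\sigma\|d\|/a$, inequality (13) yields
$$f(\hat x+d)-f(\hat x)\ge\mu\|d\|^2\quad\text{for }\|d\|\le\|\hat x\|,\qquad \mu=\frac{\Gamma^2}{Ca(a+\|\hat x\|)\ln^3n}.$$

From a point at distance $R\le\|\hat x\|$ from $\hat x$, FISTA reaches an objective gap of at most $18nR^2/N_0^2$ [21]. By (12), this is less than $\mu R^2/4$. Convexity shows that the distance is at least halved. Step 1 therefore ends within $2^{-S}\|\hat x\|$ of $\hat x$. By Lemma 2, all nonzero entries of $\hat x$ exceed $n^{-C}$ in modulus with probability $1-o(1)$, so Step 2 identifies them and their signs. □

**Remark 3.** Put
$$\Xi=\frac{2}{\ln(k/j)},\qquad L=\ln(1/\varepsilon).$$
Suppose that Condition 2 holds, that $j\ge\kappa n$ with probability tending to one, that $\Delta/\sqrt n\to\infty$ in probability, and that $L=o_P(\Delta)$. Then $\Xi L=o_P(n)$. For $T\le\Xi L$, the logarithm of the ratio in (11) is $-(1+o_P(1))\ln(k/j)$. Hence every method satisfies
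$$N(\varepsilon)\ge(1-o_P(1))\,\Xi\,(L-23\ln n). \tag{14}$$
Conversely, let $\beta\to\infty$ with $\beta=o_P(\Delta/\sqrt n)$ in Theorem 2(i). With the true signs, Step 3 reaches accuracy $\varepsilon$ within
$$(1+o_P(1))\,\Xi\,(L+C\ln n) \tag{15}$$
evaluations. In this sense, $\Xi$ is the optimal number of evaluations per unit of $\ln(1/\varepsilon)$.

**Theorem 3.** *Assume Condition 2. Let $k/n\to\delta\in(0,1)$, and let the empirical law of the entries of $\sqrt n\,x^0$ converge weakly and in second moment. If $\ln^5n=o(L)$ and $L=o(n)$, then every method satisfies*
$$N(\varepsilon)\ge(2-o_P(1))\frac{\ln(1/\varepsilon)}{\ln(k/j)}.$$
*Algorithm 1 with $N_0=\lceil\ln^3n\rceil$ attains this bound up to a factor $1+o_P(1)$.*

**Proof.** In this regime, $\|\hat x-x^0\|$ converges in probability to a finite constant, and $j/k$ converges in probability to a constant in $(0,1)$ [25,26]. Thus Remark 3 applies, and (12) holds with probability tending to one. Step 1 costs $O(\ln^5n)=o(L)$ evaluations. The result follows from (14) and (15). □

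## 4. Signal Reconstruction at the Recovery Threshold

We now determine $\Xi$ in the regime suggested by the experiment in [1]. That paper specifies neither the amplitudes nor $\omega$, so the following model is an idealization of it.

For a standard normal $Z$ and a sparsity $s$, define $\psi(\theta)=\mathbb E(|Z|-\theta)_+^2$ and
$$R_\infty(\theta)=s(1+\theta^2)+(n-s)\psi(\theta),\qquad J_\infty(\theta)=s+(n-s)\mathbb P(|Z|>\theta).$$
Let $\theta_n$ minimize $R_\infty$. The number $k_n=R_\infty(\theta_n)$ is the Donoho–Tanner threshold [5,6].

**Condition 3.** Condition 2 holds. The signal has $s$ entries equal to $\pm1$ and all others zero, with $s/n\to\alpha\in(0,1)$. Also, $k=k_n+\gamma\sqrt n+o(\sqrt n)$ for a fixed $\gamma\in\mathbb R$.

Write $\theta_*=\lim\theta_n$ and $\delta=\lim k_n/n$, and put
$$v_*^2=(1-\alpha)\psi(\theta_*)\big(1+\theta_*^2-\psi(\theta_*)\big),\qquad \sigma_*^2=\sigma^2+\frac{\ell^2}{\delta\theta_*^4}.$$

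**Lemma 4.** *Under Condition 3, there are random variables $X_n$, on an enlarged probability space, that converge in law to $N(\gamma,v_*^2)$ and satisfy the following.*

- *On $\{X_n>0\}$, we have $\Delta=(1+o_P(1))\,\ell\sqrt{X_n}\,n^{3/4}/(\theta_*\sigma_*)$ and $a^2=(1+o_P(1))\,\delta\sigma_*^2\sqrt n/X_n$.*
- *On $\{X_n<0\}$, we have $\Delta=(1+o_P(1))\,(\ell/\theta_*)\sqrt{n\ln n}$.*

**Proof.** *Step 1: an exact density.* Define $t>0$ by letting $t^2a^2$ be a $\chi^2_{k+1}$ variable independent of $(V,w)$. Put
$$\theta=\omega/\rho,\qquad\nu=\rho t=\omega t/\theta,\qquad\xi=tu,\qquad g=h+\xi .$$
By (3), $t\hat x$ is the soft thresholding of $tx^0+g$ at level $\theta$. Thus $(g,t,\theta)$ determines $A$, $\xi$ and $h$. The mean of (6) is $\frac{(k-1)!}{(k-j)!}\,\mathcal B/(t^2a^2)$, where
$$\mathcal B=(k-j+\theta^2j)(\sigma^2t^2+\|\xi_{A^c}\|^2)+(h_A^T\xi_A)^2 .$$

Integrate (4) over $W$ and the direction of $r$, and multiply by the conditional density of $t$. The duplication formula for the gamma function reduces the result to
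$$\frac{2\rho^{k-1-j}t^{k-2}}{(k-j)!}\,e^{-t^2a^2/2}\varphi(h)\,\varphi_\sigma(\rho+h^Tu)\,\mathcal B\;du_A\,dh_{A^c}\,d\rho\,dt .$$
Use $dg=t^j\,du_A\,dh_{A^c}$ and complete the squares. On $\{1\le j\le k\}$, the density of $(g,\ln t,\ln\theta)$ is
$$2\,\varphi(g)\,\frac{e^{-\nu}\nu^{k-j}}{(k-j)!}\,\varphi_{\sigma t}(\sigma^2t^2-\nu-h^T\xi)\,\mathcal B. \tag{16}$$

*Step 2: a Jacobian.* In Steps 2–4, $(t,\theta)$ is deterministic and $g$ is standard normal. Define
$$J=\mathbb Ej,\quad R=\mathbb E\|\xi\|^2,\quad P=\mathbb E\,h_A^T\xi_A,\quad b=\sigma^2t^2+\mathbb E\|\xi_{A^c}\|^2,$$
$$\Lambda_1=\nu+J-k,\qquad\Lambda_2=\sigma^2t^2+R-k .$$
Gaussian integration by parts gives $\mathbb E\,h^T\xi=J-R$.

For one coordinate, put $\mu=tx_i^0$, $p=\mathbb P(|\mu+Z|>\theta)$ and $\varphi_\pm=\varphi(\theta\mp\mu)$. Then
$$\mathbb E[h_i\xi_i;\,i\in A]=\theta(\varphi_++\varphi_-)-\theta^2p,\qquad \mathbb E[h_i\xi_i;\,i\notin A]=\mu(\varphi_+-\varphi_-)-\mu^2(1-p).$$
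Moreover, $\partial_\mu p=\varphi_+-\varphi_-$ and $\partial_\theta p=-\varphi_+-\varphi_-$. Differentiating also $\xi_i^2$ under the expectation, we obtain
$$t\,\partial_t\Lambda_1=b-P+\Lambda_1-\Lambda_2,\qquad\theta\,\partial_\theta\Lambda_1=-(\nu+\theta^2J+P),$$
$$t\,\partial_t\Lambda_2=2b,\qquad\theta\,\partial_\theta\Lambda_2=-2P .$$
The Jacobian of $\Lambda=(\Lambda_1,\Lambda_2)$ with respect to $(\ln t,\ln\theta)$ is therefore
$$2\mathcal B_0+2P(\Lambda_2-\Lambda_1),\qquad\text{where }\mathcal B_0=b(\nu+\theta^2J)+P^2. \tag{17}$$

*Step 3: solving $\Lambda=\sqrt n\,\zeta$.* Fix $\zeta\in\mathbb R^2$ with $X:=\gamma+\zeta_2\ne0$. We have
$$J_\infty-J=s\,\mathbb P(|t+Z|\le\theta),\qquad R_\infty-R=s\int_t^\infty2\mu\,\mathbb P(|\mu+Z|\le\theta)\,d\mu .$$
Both are of the form $ne^{-(1+o(1))t^2/2}$ as $t\to\infty$, locally uniformly in $\theta>0$. The identities $R_\infty''=2J_\infty$ and $J_\infty=R_\infty-\theta R_\infty'/2$ give $J_\infty(\theta_n)=k_n$ and $J_\infty'(\theta_n)=-\theta_nk_n$.

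Since $\Lambda_1$ decreases strictly in $\theta$, the equation $\Lambda_1=\sqrt n\,\zeta_1$ defines a continuous function $\theta(t)$. For $\frac34\ln n\le t^2\le C\sqrt n$, monotonicity and Taylor expansion give
$$\theta(t)-\theta_n=(1+o(1))\frac{\nu}{\theta_*\delta n}+O(n^{-3/8+o(1)}).$$
Expanding $R_\infty$ to second order yields, along this curve,
$$\Lambda_2-\sqrt n\,\zeta_2=\sigma_*^2t^2-ne^{-(1+o(1))t^2/2}-\sqrt n\,X+o(\sqrt n).$$
By the intermediate value theorem, there is a solution with $\theta\to\theta_*$ and
$$t^2\sim\sqrt n\,X/\sigma_*^2\quad\text{if }X>0,\qquad t^2\sim\ln n\quad\text{if }X<0. \tag{18}$$
In both cases $b=\sigma^2t^2+t^2(J_\infty-J)=n^{1/2+o(1)}$. Hence $n+\sqrt n|P|=o(\mathcal B_0)$, and (17) equals $(2+o(1))\mathcal B_0$.

*Step 4: the density at this solution.* Let $(j_0,q_0)$ and $(j_1,q_1)$ be the contributions to $(j,h^T\xi)$ of the zero and nonzero coordinates of $x^0$. Let $f_n$ be the density of $(j_0,q_0)$ on $\{j_0\ge1\}$, with respect to counting measure times Lebesgue measure.

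The variable $j_0$ is binomial. Given $j_0$, the variable $q_0$ is a sum of independent identically distributed terms. Their densities and third moments are uniformly bounded, and their variance has a positive limit. By the local limit theorems [27], $nf_n$, centered and rescaled by $\sqrt n$, converges locally uniformly to a nondegenerate Gaussian density.

Take $Y\sim\mathrm{Poisson}(\nu)$ and $Y'\sim N(0,\sigma^2t^2)$, independent of each other and of $g$. By (16), the density of $(\ln t,\ln\theta)$ is at least
$$2\,\mathbb E\big[\mathcal B\,f_n(k-Y-j_1,\ \sigma^2t^2-\nu-Y'-q_1)\big]. \tag{19}$$
Here $\mathcal B$ is evaluated with $k-j=Y$ and $h^T\xi=\sigma^2t^2-\nu-Y'$. It depends on the zero coordinates in no other way, since $\xi_i=0$ when $x_i^0=0$ and $i\notin A$.

With these substitutions, $h_A^T\xi_A=P+O_P(\sqrt n)$. Also, $\|\xi_{A^c}\|^2$ is $t^2$ times a binomial variable, whose mean tends to zero if $X>0$ and to infinity if $X<0$. It follows that $\mathcal B/\mathcal B_0\to1$ in probability.

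After centering, the two arguments of $f_n$ in (19) are
$$-\sqrt n\,\zeta_1+o_P(\sqrt n)\quad\text{and}\quad\sqrt n(\zeta_2-\zeta_1)-(q_1-\mathbb Eq_1)+o_P(\sqrt n).$$
The variable $(q_1-\mathbb Eq_1)/\sqrt n$ tends in law to $N(0,\alpha\theta_*^2)$. Let $(Z_1,Z_2)$ be the Gaussian limit of the centered vector $(j,h^T\xi)/\sqrt n$, and let $\phi_*$ be the density of $(-Z_1,Z_2-Z_1)$. By Fatou's lemma, (19) is at least
$$(2-o(1))\,\mathcal B_0\,\phi_*(\zeta)/n. \tag{20}$$
This remains true if we insert the indicator of $|Y/\nu-1|\le\eta$ in (19), for any fixed $\eta>0$.

*Step 5: total mass.* Return to the random pair $(t,\theta)$ and set $X_n=\gamma+\Lambda_2/\sqrt n$. Let $\mathcal E_\eta$ be the event that $|\theta-\theta_*|\le\eta$, that $|\Delta/\nu-1|\le\eta$, and that (18) holds with $X=X_n$ and relative error at most $\eta$.

By the area formula, the law of $\Lambda/\sqrt n$ restricted to $\mathcal E_\eta$ dominates a measure whose density is a sum over regular preimages. Keep only the preimage found in Step 3. By (17) and (20), this density has lower limit at least $\phi_*(\zeta)$ for almost every $\zeta$. Fatou's lemma gives, for every open set $O\subseteq\mathbb R^2$,
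$$\liminf_n\mathbb P(\mathcal E_\eta,\ \Lambda/\sqrt n\in O)\ge\int_O\phi_* .$$
Since $\phi_*$ has mass one, $\mathbb P(\mathcal E_\eta)\to1$, and $X_n$ converges in law to $\gamma+Z_2-Z_1$.

Put $p=\mathbb P(|Z|>\theta_*)$ and $\psi=\psi(\theta_*)$. Then
$$\operatorname{Var}(Z_2-Z_1)=\alpha\theta_*^2+(1-\alpha)(2\psi-p+\theta_*^2\psi-\psi^2).$$
This equals $v_*^2$, because $J_\infty(\theta_n)=R_\infty(\theta_n)$ gives $(1-\alpha)(p-\psi)=\alpha\theta_*^2$. The remaining assertions follow from (18), $\Delta\sim\nu=\ell\sqrt n\,t/\theta$ and $a^2\sim k/t^2$. □

**Theorem 4.** *Assume Condition 3, and let $X_n$ be as in Lemma 4. Then*
$$\Xi=(1+o_P(1))\,\frac{2\delta\theta_*}{\ell}\times\begin{cases}\sigma_*\,n^{1/4}/\sqrt{X_n}&\text{if }X_n>0,\\[2pt]\sqrt{n/\ln n}&\text{if }X_n<0.\end{cases}$$
*For $L=\ln(1/\varepsilon)\le\sqrt n$, the following hold.*

*i. Every method satisfies $N(\varepsilon)\ge(1-o_P(1))\,\Xi\,(L-23\ln n)$, even if it knows $x^0$ and $\operatorname{sgn}\hat x$.*

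*ii. If $\ln n=o(L)$, Step 3 with the true support and signs needs at most $(1+o_P(1))\,\Xi L$ evaluations.*

*iii. If $n^{3/8}\ln^5n=o(L)$, then on $\{X_n>0\}$ the whole of Algorithm 1, with $N_0=\lceil n^{5/8}\ln^3n\rceil$, needs at most $(1+o_P(1))\,\Xi L$ evaluations.*

**Proof.** By Lemma 4, $\Delta=o_P(n)$ and $\Delta/\sqrt n\to\infty$ in probability. Hence $\Xi=(2+o_P(1))k/\Delta$, which gives the formula. Remark 3 gives parts i and ii.

On $\{X_n>0\}$ we have $n/\Delta=O_P(n^{1/4})$, $a=O_P(n^{1/4})$ and $\|\hat x\|=O_P(\sqrt n)$. So (12) holds there, outside an event of probability $o(1)$. Step 1 costs $O(n^{5/8}\ln^5n)=o_P(\Xi L)$ evaluations, and part iii follows. □

**Remark 4.** For $n=2048$ and $s=128$, the formulas give $\theta_n\approx1.317$, $k_n\approx488.6$ and $v_*\sqrt n\approx19.2$. With $k=512$, the limit law assigns probabilities of about $0.89$ and $0.11$ to the two branches of Theorem 4.

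## 5. Conclusions

Under the stated conditions, the best linear rate for Gaussian signal reconstruction is $\sqrt{j/k}$ per evaluation. No choice of search direction, line search, memory or randomization improves it. In the standard proportional regime, a low-storage derivative-free algorithm attains it. In the critical window, the cost per digit grows polynomially in $n$ for every method and remains random in the limit.

The results have three limitations. The lower bound has a polynomial prefactor, so it concerns high accuracy and does not predict the iteration counts at the stopping tolerance of [1]. It concerns computing $\hat x$, and does not exclude faster estimation of $x^0$ by other means. On the branch $X_n<0$, the matching upper bound is proved only when the support and signs of $\hat x$ are supplied.
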